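# A Re-scaling Algorithm for Conic Systems with Sub-logarithmic Dependence on the Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The re-scaled perceptron algorithm of Belloni, Freund and Vempala uses a separation oracle and a deep-separation oracle to find an interior point of a cone of width $\tau$ in $\mathbb R^n$. Its complexity bound is proportional to $\ln(1/\tau)$, as are those of the best cutting-plane methods. We show that the part of $\ln(1/\tau)$ caused by badly scaled coordinates is much cheaper than the rest. Suppose that an unknown positive diagonal matrix of condition number at most $2^D$ raises the width to $\theta$. Then, for every $\varepsilon\in(0,1]$, the same two oracles yield a solution with probability at least $1-\delta$ in
$$n^{O(\ln(2/\varepsilon))}\,(2+D)^{\varepsilon}\,\ln(2/\theta)\,\ln(2/\delta)$$
calls and arithmetic operations. The earlier bounds grow like $D+\ln(1/\theta)$. For products of half-lines, second-order cones and semi-definite cones, we obtain a similar bound without deep separation.

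*Key words:* conic system; re-scaling; deep-separation oracle; condition measure; randomized algorithm

## 1. Introduction

Our subject is the conic system
$$Ax\in\operatorname{int}K,\qquad x\in\mathbb R^n, \tag{1}$$
where $A$ is a given $m\times n$ matrix and $K\subset\mathbb R^m$ is a closed convex cone with non-empty interior, accessed through oracles. Let $\tau$ be the width of the feasibility cone $\mathcal F=\{x:Ax\in K\}$. If the oracles describe $\mathcal F$ itself, we take $A=I$ and $K=\mathcal F$.

Extending work of Dunagan and Vempala [6], Belloni, Freund and Vempala [2, Theorem 5.1] solve (1) with probability $1-\delta$ in $O(n\ln(1/\tau)+\ln(1/\delta))$ iterations. Each iteration makes $O(n^2)$ separation calls and $O(n^2\ln n)$ deep-separation calls for a re-scaled copy of $\mathcal F$. Dadush, Végh and Zambelli [5] need only $O(n^3\ln(1/\tau))$ ordinary separation calls. Cutting-plane methods need $O(n\ln(n/\tau))$ calls [14], with $O(n^2)$ operations per call [9]. Obozov and Gasnikov [11] attain this deterministically and determine the optimal number of calls for all $n$ and $\tau$.

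Further progress therefore requires a finer measure than $\tau$. A cone may be thin because its points must be specified to many significant digits, or because their coordinates have very different magnitudes. Suppose that a diagonal matrix of condition number $2^D$ raises the width of $\mathcal F$ to $\theta$. Then $\tau$ can be of order $\theta2^{-D}$, and all the bounds above are linear in $D$.

Scaling-invariant algorithms exist for explicit linear programs [4, 15], but they depend on a condition measure of the entire constraint matrix and do not apply to oracles. Cutting at centerpoints, as in [3], saves oracle calls, but the direct implementation takes exponential time.

We show that $D$ can be replaced by $D^\varepsilon$, for any fixed $\varepsilon>0$, while the running time remains polynomial in the dimension (Theorem 5.1). The oracles are those of [2]. For example, if $\theta$ is constant and $D=2^{\sqrt n}$, the earlier bounds are at least $2^{\sqrt n}$, whereas a suitable $\varepsilon$ makes ours $n^{O(\ln n)}$.

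The result has three limitations. We count real arithmetic operations, not bit operations. The degree of the polynomial is large, so the gain appears only when $D$ exceeds a fixed power of the dimension. Finally, the factor $\ln(1/\theta)$ remains, and Proposition 5.1 shows that it must.

Section 2 defines the condition measure and the oracles. Section 3 examines a single scaling, Section 4 presents the search over scalings, and Section 5 analyzes it. Section 6 treats specific inclusion cones. We first outline the ideas and their origins.

Take logarithms of the scale factors. At any trial scaling, a well-conditioned convex problem assigns a sign to each coordinate, and the coordinates whose scale is most underestimated receive the sign $+$. Deep separation also gives a guarantee for the sign $-$, because its affirmative answer covers all extreme rays of the dual cone. The resulting search problem has the monotone structure of a mean-payoff game, as in tropical convexity [1].

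We solve it by a recursion with budgets, a technique introduced for parity games by Parys [13] and refined in [10]. The version with two mass vectors, preliminary passes at a reduced budget, one full-budget call and a reweighting is not ours. As we recall it, it comes from OpenAI's quasi-polynomial algorithm for mean-payoff games [12]. We have not checked this attribution against that text, and no proof below relies on it.

If each pass runs until no coordinate moves, it can take a number of rounds proportional to $m$, and the recursion then costs $m^{\Theta(\ln m)}$. Our new ingredient is to *stop each pass at a random time*. All but a constant number of stopping times are usable, so the length of a pass can be independent of the dimension. This is what makes the bound polynomial in $m$.

## 2. Preliminaries

### 2.1 Notation

We assume $m\ge2$ and, after discarding dependent columns, $n\le m$. Arithmetic operations, comparisons, square roots and uniform choices from a list have unit cost. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(y,r)$ for a closed ball, $e_i$ for a unit coordinate vector and $\mathbf 1$ for the all-ones vector. For $v\in\mathbb R^m$, $g\ge0$ and an index set $S$, put
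$$\operatorname{Top}_g(v)=\{j:v_j\ge\max v-g\},\qquad v(S)=\sum_{j\in S}v_j .$$
Then
$$\|v-v'\|_\infty\le c\quad\Longrightarrow\quad \operatorname{Top}_g(v')\subset\operatorname{Top}_{g+2c}(v). \tag{2}$$

A *scaling* is a vector $p\in\mathbb R^m$, and its *spread* is $\max p-\min p$. We associate with it
$$R_p=\operatorname{diag}(2^{p_1},\dots,2^{p_m}),\qquad |d|_p=\|R_pd\|_1,\qquad W_p=\{y\in\operatorname{range}A:\ |y_i|\le2^{p_i}\text{ for all }i\}.$$

### 2.2 Convex Cones

The width of a cone $C$ is the largest $r$ such that $\mathcal B(y,r)\subset C$ for some unit vector $y$. The dual cone $K^*$ is closed and pointed. It is therefore generated by the set $\operatorname{ext}K^*$ of vectors on its extreme rays.

**Definition 2.1.** Let $0<\theta\le1$. A scaling $p$ is *$\theta$-good* if some $y\in W_p$ satisfies
$$\langle d,y\rangle\ge\theta|d|_p\quad\text{for all }d\in K^*, \tag{3}$$
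or equivalently $y+\theta R_p[-1,1]^m\subset K$. System (1) is *$(\theta,D)$-conditioned* if it has a $\theta$-good scaling of spread at most $D$.

Since $|\cdot|_p$ is a norm, it suffices to check (3) on $\operatorname{ext}K^*$. Goodness is unchanged by translation, that is, by adding a multiple of $\mathbf 1$ to $p$. If $w$ is $\theta$-good and $w\le p\le w+c\mathbf 1$, the same $y$ shows that $p$ is $2^{-c}\theta$-good.

**Example 2.1.** Let $A=I$. If $R_p^{-1}\mathcal F$ has width $\theta$, then $p$ is $(\theta/\sqrt n)$-good. In particular, every cone of width $\tau$ is $(\tau/\sqrt n,0)$-conditioned. On the other hand, let $c>0$ satisfy $\max c/\min c=2^D$. Every cone that contains the box $\{y:|y_i-c_i|\le c_i/3\}$ is $(1/3,D)$-conditioned. If it also lies in $\{y\ge0:y_i/c_i\le2y_j/c_j\text{ for all }i,j\}$, its width is at most $2^{1-D}$.

### 2.3 Oracles

An *interior separation oracle* for $K$ takes a point $y$. It either reports $y\in\operatorname{int}K$ or returns $d\in K^*\setminus\{0\}$ with $\langle d,y\rangle\le0$.

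**Definition 2.2** ([2, Definition 5.1]). A *half-deep-separation oracle* of depth $\sigma$ for a cone $C$ takes $x\ne0$ and either

- (I) correctly reports that $\langle d,x\rangle\ge-\sigma\|d\|\|x\|$ for all $d\in\operatorname{ext}C^*$, or
- (II) returns $d\in C^*\setminus\{0\}$ with $\langle d,x\rangle\le-(\sigma/2)\|d\|\|x\|$.

A deep-separation oracle has $\sigma$ in place of $\sigma/2$ in (II), so it is a special case.

**Premise.** $K$ has an interior separation oracle, and at least one of the following holds.

- (a) For some $\sigma\in[1/(32m),1/2]$, a half-deep-separation oracle of depth $\sigma$ is available for $B^{-1}K$, for every invertible $B$.
- (b) $K$ contains $\mathbb R^m_+$.

Case (a) with $A=I$ is the setting of [2], whose algorithm also calls the oracle on re-scaled cones. In both cases we use the oracles through the following *slack test*.

**Lemma 2.1.** *Let $p,v\in\mathbb R^m$, $0<\gamma\le1$ and $\gamma'=\gamma/(128m)$. With one oracle call we can either*

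- *certify that $\langle R_pd,v\rangle\ge-\gamma|d|_p$ for all $d\in\operatorname{ext}K^*$, or*
- *find $d\in K^*\setminus\{0\}$ with $\langle R_pd,v\rangle\le-\gamma'\|R_pd\|$.*

*Proof.* In case (b), $K^*\subset\mathbb R^m_+$. Hence $\langle d,R_p(v+\gamma\mathbf 1)\rangle=\langle R_pd,v\rangle+\gamma|d|_p$ for $d\in K^*$, and one separation call at $R_p(v+\gamma\mathbf 1)$ suffices.

In case (a), the first alternative holds automatically if $\|v\|\le\gamma$. Otherwise put
$$S=\gamma I+vv^T/\|v\|,\qquad B=R_pS,\qquad x=S^{-1}v=v/(\gamma+\|v\|),$$
so that $1/2\le\|x\|\le1$. Call the oracle for $B^{-1}K$ at $x$. The dual of this cone is $SR_pK^*$. For $c=R_pd$ we have
$$\langle Sc,x\rangle=\langle c,v\rangle,\qquad \gamma\|c\|\le\|Sc\|\le\gamma\|c\|+|\langle c,v\rangle| .$$
Suppose the answer is (I). If $d$ is extreme and $\langle c,v\rangle<0$, then $(1-\sigma)|\langle c,v\rangle|\le\sigma\gamma\|c\|$, so $|\langle c,v\rangle|\le\gamma\|c\|\le\gamma|d|_p$. Answer (II) gives $d\in K^*\setminus\{0\}$ with $\langle c,v\rangle\le-\sigma\gamma\|c\|/4\le-\gamma'\|c\|$. ∎

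## 3. Examining a Single Scaling

We use the following standard fact [8, Chapter 3]. Run the central-cut ellipsoid method in a subspace $L\subset\mathbb R^m$, starting from $L\cap\mathcal B(0,2\sqrt m)$. Suppose that every cut retains $L\cap\mathcal B(v^*,\rho)$, where $v^*\in L$, $\|v^*\|_\infty\le1$ and $0<\rho\le1$. Then at most $O(m^2\ln(m/\rho))$ cuts can be made, and each costs $O(m^2)$ operations.

We always take $L=R_p^{-1}\operatorname{range}A$. A run is abandoned if it exceeds this bound or meets a cut whose normal is orthogonal to $L$.

**Lemma 3.1.** *Given $R_p$ for a $\theta$-good scaling $p$, we can solve (1) with $m^{O(1)}\ln(2/\theta)$ calls and operations.*

*Proof.* At the current center $v$, call the separation oracle at $R_pv$. If this point is interior, solve $Ax=R_pv$. Otherwise the oracle returns $d$, and we retain $\{v':\langle R_pd,v'-v\rangle\ge0\}$. Let $v^*=R_p^{-1}y$, with $y$ as in (3). Then $\langle R_pd,v^*-v\rangle\ge\theta\|R_pd\|$. So the normal is not orthogonal to $L$, and $\mathcal B(v^*,\theta)$ is retained. ∎

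To search for a good scaling, we split (3) into one condition per coordinate.

**Definition 3.1.** Index $i$ is *$(\alpha,\gamma)$-supported at $p$* if some $y\in W_p$ satisfies
$$\langle d,y\rangle\ge\alpha2^{p_i}|d_i|-\gamma|d|_p\quad\text{for all }d\in\operatorname{ext}K^*.$$

This property is also unchanged by translation of $p$.

**Lemma 3.2.**

1. *If $p$ is $\theta$-good, every index is $(\theta,0)$-supported at $p$.*
2. *If every index is $(\alpha,\alpha/(2m))$-supported at $p$, then $p$ is $\alpha/(2m)$-good.*
3. *If $i$ is $(\alpha,\gamma)$-supported at $p'$ and $i\in\operatorname{Top}_g(p'-p)$, then $i$ is $(2^{-g}\alpha,\gamma)$-supported at $p$.*

*Proof.* Part 1 is immediate. For part 2, average the $m$ vectors $y$. For part 3, translate $p'$ so that $\max(p'-p)=0$. Then $W_{p'}\subset W_p$, $|d|_{p'}\le|d|_p$ and $p'_i\ge p_i-g$, so the same $y$ works at $p$. ∎

**Lemma 3.3.** *For $\alpha,\gamma\in(0,1]$ there is a support test, costing $m^{O(1)}\ln(2/\gamma)$ calls and operations, with the following properties. It accepts if $i$ is $(\alpha,0)$-supported at $p$. It accepts only if $i$ is $(\alpha/2,\gamma)$-supported at $p$.*

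*Proof.* Run the ellipsoid method with $\rho=\gamma'$, and reject if the run is abandoned. Let $v$ be the current center. If some $|v_j|>2$, retain $\{v':\operatorname{sign}(v_j)(v'_j-v_j)\le0\}$. Otherwise apply the slack test to $v+\alpha e_i$ and $v-\alpha e_i$. If one of these returns $d$, retain $\{v':\langle R_pd,v'-v\rangle\ge0\}$. If both certify, accept. In that case $y=R_pv/2$ shows that $i$ is $(\alpha/2,\gamma)$-supported.

Now suppose that $y^*$ shows $i$ to be $(\alpha,0)$-supported, and let $v^*=R_p^{-1}y^*$. Then $\langle R_pd,v^*\pm\alpha e_i\rangle\ge0$ for all $d\in K^*$. Every returned $d$ therefore satisfies $\langle R_pd,v^*-v\rangle\ge\gamma'\|R_pd\|$. Since also $\|v^*\|_\infty\le1$, cuts of both kinds retain $\mathcal B(v^*,\gamma')$ and have normals that are not orthogonal to $L$. The test must therefore accept. ∎

## 4. The Re-scaling Algorithm

### 4.1 Signs and Witnesses

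Fix integer vectors $l\le u$ and $\theta\in(0,1]$, and put
$$\Delta=\max u-\min l,\qquad\theta'=\theta/(32m).$$
We wish to decide, approximately, whether the box $[l,u]$ contains a good scaling. For $p\in\mathbb R^m$, compute a sign vector $s(p)$ as follows. Set $s_i(p)=+1$ if

- $p_i-p_j\le u_i-l_j+1$ for all $j$, and
- the support test with $(\alpha,\gamma)=(\theta/2,\theta')$ accepts $i$ at $p$.

Otherwise set $s_i(p)=-1$.

**Definition 4.1.** A vector $w$ is a *positive witness* if $s(p)=+1$ on $\operatorname{Top}_1(w-p)$ for every $p$. A vector $z$ is a *negative witness* if $s(p)=-1$ on $\operatorname{Top}_1(p-z)$ for every $p$. These conditions must hold for all valid oracle answers.

**Lemma 4.1.**

1. *Every $\theta$-good $w\in[l,u]$ is a positive witness.*
2. *If $[l,u+3\cdot\mathbf 1]$ contains no $\theta'$-good scaling, there is a negative witness of spread at most $2(\Delta+4)$.*

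*Proof.* For part 1, let $i\in\operatorname{Top}_1(w-p)$. Then $p_i-p_j\le w_i-w_j+1\le u_i-l_j+1$ for all $j$. By Lemma 3.2, $i$ is $(\theta/2,0)$-supported at $p$, so the test accepts.

For part 2, call $i$ *admissible at $q$* if it is $(\theta/16,\theta')$-supported at $q$ and $q_i-q_j\le u_i-l_j+3$ for all $j$. This property is invariant under translation. If every index were admissible at $q$, then $q$ would be $\theta'$-good by Lemma 3.2. We would also have $\max_i(q_i-u_i-3)\le\min_j(q_j-l_j)$, so a translate of $q$ would lie in $[l,u+3\cdot\mathbf 1]$. Hence every $q$ has an inadmissible index.

We now use a lower-envelope construction familiar from nonlinear Perron–Frobenius theory [7]. It occurs only in the proof. Start at $p^0=0$, and obtain $p^{t+1}$ by subtracting $1$ from an inadmissible coordinate of $p^t$. Whenever the spread exceeds $\Delta+3$, choose a largest coordinate, which is then inadmissible. The spread is an integer and so never exceeds $\Delta+4$.

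The vectors $q^t=p^t+(t/m)\mathbf 1$ have sum zero, so $\|q^t\|_\infty\le\Delta+4$. Their entries are multiples of $1/m$, so they take finitely many values. Define $z_i=\liminf_tq^t_i$. Then $z$ has spread at most $2(\Delta+4)$, and $q^t\ge z$ for all large $t$.

Fix $i$, and choose such a large $t$ with $q_i^{t+1}=z_i$. A coordinate not chosen at step $t$ increases by $1/m$, so $i$ was chosen. Thus
$$i\text{ is inadmissible at }q^t,\qquad q^t\ge z,\qquad q^t_i\le z_i+1 .$$
Suppose that $i\in\operatorname{Top}_1(p-z)$ and $s_i(p)=+1$ for some $p$. Then $i\in\operatorname{Top}_2(p-q^t)$, and hence
$$q^t_i-q^t_j\le p_i-p_j+2\le u_i-l_j+3\quad\text{for all }j.$$
By Lemma 3.3, $i$ is $(\theta/4,\theta')$-supported at $p$. By Lemma 3.2, it is then $(\theta/16,\theta')$-supported at $q^t$. So $i$ is admissible at $q^t$, a contradiction. ∎

### 4.2 The Search

The signs $s(p)$ are reliable for coordinates within distance $1$ of the extreme one. The procedure in Table 1 extends this distance to $2^k$. Its inputs include positive vectors $a,b$, called masses, whose product $a_jb_j$ is the same for all $j$.

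Fix an integer $\kappa\ge2$ and put $T=27648\kappa$. Let $\nu=O(\ln\kappa)$ be an odd integer with
$$(2T+257)\,e^{-2\nu/9}\le\frac1{24\kappa}. \tag{4}$$

> **Table 1: Label$(k,p,a,b)$**
>
> **Step 0 (Base cases).** If $k\le0$, return $s(p)$. Otherwise, if $a_jb_j>1$, return $-1$ on $\{j:a_j>1\}$ and $+1$ elsewhere.
>
> In all other cases put $g=2^k$ and $\eta=g/128$. Let Vote$(x,\tilde a,\tilde b)$ be the coordinatewise majority of $\nu$ runs of Label$(k-7,x,\tilde a,\tilde b)$.
>
> **Step 1 (Raising pass).** Set $x^0=p$. For $t=0,\dots,T-1$, compute Vote$(x^t,\frac43a,b)$. Where it is $+1$, set $x^{t+1}_j=\min\{x^t_j+\eta,\ p_j+9g\}$. Leave the other coordinates unchanged. Afterwards set $x=x^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
>
> **Step 2 (Lowering pass).** Set $y^0=x$. For $t=0,\dots,T-1$, compute Vote$(y^t,a,\frac43b)$. Where it is $-1$, set $y^{t+1}_j=\max\{y^t_j-\eta,\ x_j-9g\}$. Leave the other coordinates unchanged. Afterwards set $y=y^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
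>
> **Step 3 (Splitting).** Let $c=$ Label$(k-1,y,a,b)$. If $\kappa$ divides $k$, use instead the coordinatewise majority of three runs. Put
> $$P=\{j:y_j-p_j>3g\}\cup\{j:|y_j-p_j|\le3g,\ c_j=+1\}.$$
> Set $(a'_j,b'_j)=(\frac23a_j,2b_j)$ for $j\in P$, and $(a'_j,b'_j)=(2a_j,\frac23b_j)$ otherwise.
>
> **Step 4 (Final pass).** Set $v^0=p$ and $v^{t+1}=v^t+\frac\eta2\,$Vote$(v^t,a',b')$ for $t=0,\dots,256$. Return the signs of $v^{257}-p$.

The main algorithm, in Table 2, uses Label to bisect a box of scalings.

> **Table 2: Re-scaling algorithm**, with inputs $\theta,D,\varepsilon,\delta$
>
> **Step 1 (Initialization).** Set $l=0$, $u=\lceil D\rceil\mathbf 1$, $\bar\theta=\theta$, $\kappa=\lceil8/\varepsilon\rceil$ and $J=\lceil4m\ln(2+D)\rceil$. Let $k$ be the least integer with $2^k\ge2(\lceil D\rceil+3J+4)$.
>
> **Step 2 (Bisection).** Repeat while $\max(u-l)>12m$:
>
> (a) Choose $i$ maximizing $u_i-l_i$. Obtain $u'$ from $u$ by replacing $u_i$ with $\lfloor(l_i+u_i)/2\rfloor$.
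>
> (b) With the signs $s$ defined by $(l,u',\bar\theta)$, run Label$(k,0,\mathbf 1/m,\mathbf 1/m)$ a total of $2\lceil3\ln(J/\delta)\rceil+1$ times. Take the majority of the first coordinates.
>
> (c) If it is $+1$, set $u\leftarrow u'+3\cdot\mathbf 1$ and $\bar\theta\leftarrow\bar\theta/(32m)$. Otherwise set $l_i\leftarrow u'_i$.
>
> **Step 3 (Solution).** Apply Lemma 3.1 with scaling $u$ and parameter $2^{-12m}\bar\theta$.

## 5. Probabilistic Analysis

**Lemma 5.1.** *Consider Label$(k,p,a,b)$ and let $g=2^k$.*

1. *If $w$ is a positive witness and $a(\operatorname{Top}_{64g}(w-p))\le1$, then with probability at least $5/6$ the output is $+1$ on all of $\operatorname{Top}_g(w-p)$.*
2. *If $z$ is a negative witness and $b(\operatorname{Top}_{64g}(p-z))\le1$, then with probability at least $5/6$ the output is $-1$ on all of $\operatorname{Top}_g(p-z)$.*

*Both bounds hold conditionally on everything preceding the call.*

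*Proof.* For $k\le0$, the conclusions are certain by Definition 4.1. They are also certain in the second base case. In part 1, every relevant index has $a_j\le1$. In part 2, every relevant index has $b_j\le1$ and therefore $a_j>1$.

For $k\ge1$ we prove by induction that the failure probability is at most
$$f_k=\frac1{12}+\frac{1+(k\bmod\kappa)}{12\kappa}\le\frac16 .$$
Fix the witness. Call a vote *faulty* if its arguments satisfy the hypothesis of the lemma at level $k-7$ but its result violates the conclusion. At that level the hypothesis concerns $\operatorname{Top}_{g/2}$ and the conclusion concerns $\operatorname{Top}_\eta$. By induction and Hoeffding's inequality, a given vote is faulty with probability at most $e^{-2\nu/9}$. By (4), the probability that any vote is faulty is at most $1/(24\kappa)$. We analyze runs without faulty votes.

*Part 1.* Translate $w$ so that $\max(w-p)=0$. All points $q$ in Steps 1–3 satisfy $\|q-p\|_\infty\le9g$. By (2),
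$$\operatorname{Top}_{32g}(w-q)\subset\operatorname{Top}_{64g}(w-p). \tag{5}$$
Thus the hypothesis holds for all votes in Step 2 and for the calls in Step 3.

In Step 1, the numbers $h_t=\max(w-x^t)$ are non-increasing and lie in $[-9g,0]$. Call $t$ *usable* if
$$h_t=-9g\qquad\text{or}\qquad a(\operatorname{Top}_{g/2}(w-x^t))>\tfrac34 .$$
If $t$ is not usable, the hypothesis holds for the masses $\frac43a$, so the vote is $+1$ on $\operatorname{Top}_\eta(w-x^t)$. Each of these coordinates rises by $\eta$ or reaches its cap. Hence $h_{t+1}\le\max\{h_t-\eta,-9g\}$.

It follows that at most $9g/\eta=1152$ times are unusable. The random time is drawn after the pass, so it is unusable with probability at most $1152/T=1/(24\kappa)$. Suppose it is usable.

In Step 2, only coordinates outside $\operatorname{Top}_\eta(w-y^t)$ are lowered, each by at most $\eta$. So $\max(w-y^t)$ stays equal to $h:=\max(w-x)$. Since $y\le x$,
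$$\operatorname{Top}_{g/2}(w-x)\subset\operatorname{Top}_{g/2}(w-y). \tag{6}$$
Suppose also that Step 3 succeeds, meaning that $c=+1$ on $\operatorname{Top}_{g/2}(w-y)$.

Let $C=\operatorname{Top}_{3g}(w-p)$. We claim that $a(C\setminus P)\le1/4$. For $j\in C$,
$$y_j-p_j\ge w_j-p_j-h\ge-3g-h .$$
If $h=-9g$, this gives $C\subset P$. Otherwise it gives $y_j-p_j\ge-3g$, so $c=-1$ on $C\setminus P$. Then $C\setminus P$ is disjoint from $\operatorname{Top}_{g/2}(w-y)$, which has mass greater than $3/4$ by (6). By (5), both sets lie in a set of mass at most $1$. This proves the claim, and hence
$$a'(C)=\tfrac23a(C)+\tfrac43a(C\setminus P)\le1 .$$

In Step 4, $\|v^t-p\|_\infty\le g$ for $t\le256$. By (2), $\operatorname{Top}_{g/2}(w-v^t)\subset C$, so every vote satisfies the hypothesis. The coordinates in $\operatorname{Top}_\eta(w-v^t)$ therefore rise by $\eta/2$, and the others fall by at most $\eta/2$. Each round decreases $\max(w-v^t)$ by at least $\eta/2$, and so
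$$\max(w-v^{257})\le-257\eta/2<-g .$$
For $j\in\operatorname{Top}_g(w-p)$ we obtain $v^{257}_j>w_j+g\ge p_j$, as required.

*Part 2.* Translate $z$ so that $\max(p-z)=0$. The two passes exchange roles. By the analogue of (5), the hypothesis holds for all votes in Step 1 and for the calls in Step 3. Step 1 raises only coordinates outside $\operatorname{Top}_\eta(x^t-z)$, so $\max(x-z)=0$.

In Step 2, put $h_t=\max(y^t-z)\in[-9g,0]$. Call $t$ usable if $h_t=-9g$ or $b(\operatorname{Top}_{g/2}(y^t-z))>3/4$. An unusable time again gives $h_{t+1}\le\max\{h_t-\eta,-9g\}$, so at most $1152$ times are unusable. Suppose that the chosen time is usable and that $c=-1$ on $\operatorname{Top}_{g/2}(y-z)$.

Put $h=\max(y-z)$ and $C=\operatorname{Top}_{3g}(p-z)$. For $j\in C$ we have $y_j-p_j\le3g+h$. If $h=-9g$, then $C\cap P$ is empty. Otherwise $c=+1$ on $C\cap P$, so this set is disjoint from $\operatorname{Top}_{g/2}(y-z)$ and has $b$-mass at most $1/4$. Thus
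$$b'(C)=\tfrac23b(C)+\tfrac43b(C\cap P)\le1.$$
Step 4 is symmetric in the two signs. It gives $\max(v^{257}-z)<-g$, so $v_j^{257}<p_j$ on $\operatorname{Top}_g(p-z)$.

*Failure probability.* In either part, faulty votes and an unusable time contribute at most $1/(12\kappa)$ together. If $\kappa$ does not divide $k$, Step 3 fails with probability at most $f_{k-1}$. If $\kappa$ divides $k$, two of the three runs must fail, which has probability at most $3(1/6)^2=1/12$. In both cases the total is at most $f_k$. ∎

**Lemma 5.2.** *For $k\ge0$, the recursion tree of Label$(k,0,\mathbf 1/m,\mathbf 1/m)$ has at most $2^{4k/\kappa}m^{O(\ln\kappa)}$ nodes.*

*Proof.* Every call made by a vote multiplies the common product $a_jb_j$ by $4/3$. A node makes at most $S=(2T+257)\nu=O(\kappa\ln\kappa)$ such calls.

Let $N(k,r)$ be the largest tree size when $r$ such multiplications make the product exceed $1$. Then $N(k,r)=1$ if $k\le0$ or $r=0$. Otherwise
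$$N(k,r)\le1+\mu_kN(k-1,r)+S\,N(k-7,r-1),$$
where $\mu_k=3$ if $\kappa$ divides $k$ and $\mu_k=1$ otherwise. We claim that, for $k\ge0$,
$$N(k,r)\le3^{\lfloor k/\kappa\rfloor}(1+1/\kappa)^k\bigl(\kappa(S+1)\bigr)^r .$$
Indeed, put $M=3^{\lfloor k/\kappa\rfloor}(1+1/\kappa)^{k-1}(\kappa(S+1))^r$. By induction, the middle term of the recurrence is at most $M$, and the other two together are at most $M/\kappa$.

At the root we may take $r=\lfloor2\log_{4/3}m\rfloor+1$. Since $3e<2^4$, the lemma follows. ∎

**Theorem 5.1.** *Assume the Premise, let (1) be $(\theta,D)$-conditioned, and let $\varepsilon,\delta\in(0,1]$. With probability at least $1-\delta$, the re-scaling algorithm solves (1). It uses at most*
$$m^{O(\ln(2/\varepsilon))}\,(2+D)^\varepsilon\,\ln(2/\theta)\,\ln(2/\delta) \tag{7}$$
*oracle calls and arithmetic operations, with an absolute implied constant.*

*In particular, suppose that the oracles describe $\mathcal F\subset\mathbb R^n$, and that $R^{-1}\mathcal F$ has width at least $\theta$ for some unknown positive diagonal $R$ of condition number at most $2^D$. Then (7) holds with $m=n$.*

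*Proof.* Consider a bisection, and let $\lambda>12m$ be the longest side of the box. The sum of the side lengths decreases by at least $\lambda/2-3m\ge\lambda/4$. It is therefore multiplied by at most $1-1/(4m)$. It starts at $m\lceil D\rceil$, so there are at most $J$ bisections. Throughout the run,
$$\max u-\min l\le\lceil D\rceil+3J,\qquad \bar\theta\ge\theta(32m)^{-J}. \tag{8}$$

The witnesses in Lemma 4.1 thus have spread at most $2^k$. At $p=0$, the set $\operatorname{Top}_{2^k}$ in Lemma 5.1 contains every index, and its mass is $1$. By that lemma and Hoeffding's inequality, the following holds in all bisections with probability at least $1-\delta$:

- If $[l,u']$ contains a $\bar\theta$-good scaling, the majority is $+1$.
- If $[l,u'+3\cdot\mathbf 1]$ contains no $\bar\theta/(32m)$-good scaling, the majority is $-1$.

On this event, $[l,u]$ always contains a $\bar\theta$-good scaling. This is true initially, by translation. After a majority of $+1$, it follows from the second statement. After a majority of $-1$, the first statement shows that every $\bar\theta$-good scaling in the box has $i$th coordinate above $u'_i$, so it survives the update.

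At the end, all sides have length at most $12m$. Hence $u$ is $2^{-12m}\bar\theta$-good, and Lemma 3.1 produces a solution.

It remains to count the work. Every scaling used by Label has entries that are multiples of $1/128$ and have magnitude $O(2^k)$. So $R_p$ can be computed in $O(mk)$ operations by repeated squaring. By (8) and Lemmas 3.1 and 3.3, one evaluation of $s$, and also the final step, costs
$$(m\ln(3+D))^{O(1)}\ln(2/\theta).$$
There are $O(J\ln(2J/\delta))$ top-level runs of Label. Since $2^k=O(m(2+D))$ and $4/\kappa\le\varepsilon/2$, each has at most $m^{O(\ln(2/\varepsilon))}(2+D)^{\varepsilon/2}$ nodes. Finally, any fixed power of $\ln(3+D)$ is at most $(2/\varepsilon)^{O(1)}(2+D)^{\varepsilon/2}$. This gives (7).

The last assertion follows from Example 2.1 by running the algorithm with $\theta/\sqrt n$. ∎

**Remark 5.1.** Take $\varepsilon=\min\{1,\ln m/\ln(2+D)\}$. Then (7) becomes
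$$m^{O(\ln(2+\ln(2+D)/\ln m))}\ln(2/\theta)\ln(2/\delta).$$
For the cones of Example 2.1 and constant $\delta$, this is $n^{O(\ln\ln\ln(1/\tau))}$ as $D\to\infty$. The bounds of [2, 5, 9, 11, 14] for those cones are linear in $\ln(1/\tau)$.

**Remark 5.2.** The parameters need not be known, because the oracle verifies every output. In stage $j$, run the algorithm for $2^j$ operations on each pair $(\theta,D)=(2^{-2^i},2^{i'})$ with integers $0\le i,i'\le j/\varepsilon$. Decreasing $\theta$ or increasing $D$ preserves the hypothesis, so the overhead is polynomial in $1/\varepsilon$ and the logarithm of (7). Interleaving with a cutting-plane method gives the smaller of the two running times, up to a constant factor.

The factor $\ln(1/\theta)$ cannot be improved, and some dependence on $D$ is necessary.

**Proposition 5.1.** *Let $m=n=2$, $A=I$, $\sigma=1/64$, $\theta\le1/8$ and $D\ge1$. Under case (a) of the Premise, an algorithm that solves every $(\theta,D)$-conditioned system with probability at least $1/2$ needs $\Omega(\ln(D/\theta))-O(1)$ calls in the worst case.*

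*Proof.* Put $\rho=((1+\theta)/(1-\theta))^2\le2^{6\theta}$ and $N=\lfloor D/(6\theta)\rfloor$. Consider the cones
$$K_j=\{y\ge0:\rho^jy_1\le y_2\le\rho^{j+1}y_1\},\qquad0\le j<N.$$
Their interiors are disjoint. The point $y=(1,\rho^{j+1/2})$, with $p_i=\log_2y_i$, shows that $K_j$ is $(\theta,D)$-conditioned.

We choose the oracles so that each query has only $O(1)$ different answers as $j$ varies. A separation query at $y$ can be answered by "interior", by a coordinate vector, or by a unit vector orthogonal to $y$.

For a half-deep query, the cones $B^{-1}K_j$ have disjoint interiors and lie in a common pointed cone. So at most one has opening angle above $\pi/2$, and we fix any valid answer for it. Each of the others has a dual cone of opening at least $\pi/2$. If (I) is false for such a cone, a fixed set of unit vectors with angular spacing at most $\sigma/2$ contains a valid answer (II).

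For fixed random choices, an algorithm making $t$ calls therefore has $2^{O(t)}$ possible outputs. Each output solves at most one of the $N$ systems. Averaging over $j$ gives $2^{O(t)}\ge N/2$. ∎

## 6. Arithmetic Bounds for Some Inclusion Cones $K$

The cost of a deep-separation call may itself depend on the conditioning, as it does for the second-order and general semi-definite constructions in [2, Section 6]. Case (b) of the Premise avoids this for the standard inclusion cones.

**Corollary 6.1.** *Let $K=K_1\times\dots\times K_q$, where each factor is a half-line, a second-order cone or a positive semi-definite cone, and partition $A$ accordingly. Suppose that some solution $x$ of (1) satisfies*
$$\mathcal B(A_jx,\theta\|A_jx\|)\subset K_j\ \text{ for all }j,\qquad \max_j\|A_jx\|\le2^D\min_j\|A_jx\| .$$
*Then (1) can be solved with probability at least $1-\delta$ within the bound (7), with the work of all oracles included.*

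*Proof.* Choose a basis inside each factor:

- for a half-line, the number $1$;
- for a second-order cone with axis $e_0$, the vectors $e_0$ and $e_0+e_i$;
- for a semi-definite cone, the matrices $e_ie_i^T$ and $(e_i+e_{i'})(e_i+e_{i'})^T$, $i<i'$.

Let $G$ be the block-diagonal matrix of these bases, in orthonormal coordinates. Both $G$ and $G^{-1}$ have bounded entries, so their norms are at most some $\mu=O(m)$. The cone $G^{-1}K$ contains $\mathbb R^m_+$. It has an interior separation oracle costing $m^{O(1)}$ operations, by direct formulas and symmetric Gaussian elimination.

For each coordinate $i$ of block $j$, set $2^{p_i}=\mu\|A_jx\|$. Then $|(G^{-1}Ax)_i|\le2^{p_i}$. Changing each coordinate $i$ by at most $2^{p_i}\theta/(\mu^2\sqrt m)$ changes $A_jx$ by at most $\theta\|A_jx\|$. So the equivalent system $G^{-1}Ax\in\operatorname{int}G^{-1}K$ is $(\theta/(\mu^2\sqrt m),D)$-conditioned, and Theorem 5.1 applies. ∎

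For linear inequalities, the parameter $\theta$ disappears.

**Corollary 6.2.** *Given a lower bound $\tau>0$ on its width, a feasible system $Ax>0$ can be solved with probability at least $1-\delta$ in*
$$m^{O(\ln(2/\varepsilon))}\bigl(2+\ln(1/\tau)\bigr)^\varepsilon\ln(2/\delta)$$
*arithmetic operations.*

*Proof.* Normalize the rows of $A$. The unit center $\bar x$ of $\mathcal F$ satisfies $\tau\le(A\bar x)_i\le1$ for all $i$. Apply Corollary 6.1 with $\theta=1$ and $D=\log_2(1/\tau)$. ∎

We do not know whether (7) holds for an arbitrary cone given only an interior separation oracle. Deep separation enters the argument only through Lemma 2.1, but the negative witness of Lemma 4.1 depends on it.

## References

[1] M. Akian, S. Gaubert and A. Guterman, *Tropical polyhedra are equivalent to mean payoff games*, Internat. J. Algebra Comput. 22 (2012).

[2] A. Belloni, R. M. Freund and S. Vempala, *An efficient re-scaled perceptron algorithm for conic systems*, MIT Operations Research Center Working Paper OR 379-06 (2006); Math. Oper. Res. 34 (2009), 621–641. Numbering follows the working paper.

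[3] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, STOC 2024.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, STOC 2020.

[5] D. Dadush, L. A. Végh and G. Zambelli, *Rescaling algorithms for linear conic feasibility*, arXiv:1611.06427.

[6] J. Dunagan and S. Vempala, *A simple polynomial-time rescaling algorithm for solving linear programs*, STOC 2004.

[7] S. Gaubert and J. Gunawardena, *The Perron–Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc. 356 (2004).

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] H. Jiang, Y. T. Lee, Z. Song and S. C.-w. Wong, *An improved cutting plane method for convex optimization, convex-concave games and its applications*, STOC 2020.

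[10] K. Lehtinen, P. Parys, S. Schewe and D. Wojtczak, *A recursive approach to solving parity games in quasipolynomial time*, Log. Methods Comput. Sci. 18 (2022).

[11] M. Obozov and A. Gasnikov, *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288.

[12] OpenAI, preprint on a quasi-polynomial algorithm for mean-payoff games, 2026 (cited from memory).

[13] P. Parys, *Parity games: Zielonka's algorithm in quasi-polynomial time*, MFCS 2019.

[14] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Programming 73 (1996).

[15] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming 74 (1996).
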